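\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}

\title{Exponential Backoff: A Short Proof of the Stability Condition for Saturated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N \ge 2$ saturated sources running exponential backoff on a slotted channel, with initial transmission probability $p_0 \in (0,1)$, backoff rate $\alpha \in (0,1)$ and no bound on the number of backoff stages. Combes, Mathieu and Bonald recently gave conditions for the stability and instability of this system in terms of the channel occupancy of smaller systems. We give a short and elementary proof of their theorem. The same proof yields the sharper result, first obtained by Barletta and Borgonovo, that the system is positive recurrent if and only if $\alpha > p_0$. It rests on one exact drift identity and one explicit Lyapunov function, and uses no coupling, no stopping time and no induction on $N$.
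\end{abstract}

\section{Introduction}

Under exponential backoff, a source reacts to each collision by multiplying its transmission probability by a factor $\alpha < 1$, and to each success by resetting this probability to $p_0$. A source that collides many times in a row therefore stays silent for a very long time, and the system may fail to have a stationary regime. For $N$ saturated sources with unbounded backoff, the main theorem of Combes, Mathieu and Bonald \cite[Theorem 2]{cmb} addresses this question by comparing $\alpha$ with the stationary occupancy of systems with fewer than $N$ sources. Earlier, and in different notation, Barletta and Borgonovo \cite{bb} had identified the stability region of the same model as $\alpha > p_0$. Both proofs follow the system over long random time intervals, and both proceed by recursion on the number of sources.

Our contribution is a proof of these two results that examines a single time slot. Give weight $\alpha^{-x}$ to a source that has suffered $x$ successive collisions. The drift of this weight is the sum of a term \emph{common to all sources} and of $1-p_0/\alpha$ times the success probability of the source. The common term cancels in any difference of weights, so that weights attract each other when $\alpha > p_0$, and do not when $\alpha \le p_0$. In the first case, a sum of differences of weights satisfies Foster's criterion. In the second, a single difference rules out a stationary distribution.

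Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:model} sets up the model and the drift identity. The results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:conclu} gives closing remarks.

\section{Related work}\label{sec:rw}

Saturated sources are most often studied through the decoupling approximation of Bianchi \cite{bianchi}, which takes stationarity for granted. Exact results concern several different models. With an infinite population, instability was proved by Aldous \cite{aldous} for binary exponential backoff and by Goldberg and Lapinskas \cite{gl} for all backoff protocols. With finitely many queues, stability at small arrival rates was proved in \cite{ggmm,agm}.

Two works are closest to ours. Barletta and Borgonovo \cite{bb} write the transmission probability as $b^{-x-i_0}$. Their Theorem IV.5 states that the chain is ergodic if and only if $b>1$ and $i_0>1$, which for $\alpha = 1/b$ and $p_0 = b^{-i_0}$ is the condition $\alpha>p_0$. The threshold is therefore theirs. Their argument controls the spread of the states by stochastic domination, bounds from both sides the mean time until one of $N-1$ backed-off sources succeeds, and then reduces the system to one with fewer sources. They also treat recurrence and channel capture, which we do not. Combes, Mathieu and Bonald \cite{cmb} prove stability by induction on $N$. They separate fast and slow sources with recursively defined thresholds, couple the fast ones with their stationary regime, and bound the drift of $\sum_i x_i \alpha^{-x_i}$ at a stopping time. Another coupling argument gives instability.

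Several of our tools are borrowed. Exponential weights appear in the potential functions of \cite{ggmm,agm}. Our Lyapunov function can be seen as that of \cite{cmb}, divided by $N$, with a correction that averages out the fast sources; such averaging is a familiar theme, see for instance \cite{benaim}. The instability argument is an instance of Tweedie's mean drift criterion \cite{tweedie}, whose short proof we include. To our knowledge, the use of the cancellation in \eqref{eq:drift} and the function \eqref{eq:V} are new.

\section{Model}\label{sec:model}

\subsection{Markov Chain}

Fix $p_0,\alpha \in (0,1)$, and write $\NN = \{0,1,\dots\}$ and $[N] = \{1,\dots,N\}$. The system is a Markov chain $X(t)$ on $\NN^N$. In state $x$, the sources transmit independently, source $i$ with probability
\[
q_i(x) = p_0 \alpha^{x_i}.
\]
A source that transmits alone succeeds, and its state becomes $0$. When several sources transmit, the state of each of them increases by $1$. Silent sources keep their state.

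For $N \ge 2$ the chain is irreducible. Indeed, one success per source leads from any state to $(0,\dots,0)$. Conversely, $x$ is reached from $(0,\dots,0)$ through $\max_i x_i$ collisions of all sources, with a success of source $i$ inserted when $x_i$ of these collisions remain. Hence positive recurrence, also called \emph{stability}, is equivalent to the existence of a stationary distribution $\pi$, and also to the finiteness of the expected return time to $(0,\dots,0)$. When $\pi$ exists, it is unique and positive at every state. We write $\pi(f) = \sum_x \pi(x) f(x)$.

\subsection{Occupancy and Goodput}

In state $x$, the probability that the channel is busy and the probability that source $i$ succeeds are
\[
o = 1 - \prod_{j \in [N]} (1-q_j) \qquad \text{and} \qquad r_i = q_i \prod_{j \ne i} (1-q_j),
\]
where we omit the argument $x$. For $i \ne j$ we have
\begin{equation}\label{eq:order}
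r_i - r_j = (q_i - q_j) \prod_{\ell \ne i,j} (1-q_\ell),
\end{equation}
so that $r_i \ge r_j$ whenever $x_i \le x_j$.

Following \cite{cmb}, let $\psi(n,\alpha)$ be the stationary occupancy $\pi(o)$ of the system with $n$ sources. A lone source is absorbed in state $0$, so $\psi(1,\alpha) = p_0$.

\subsection{Drift Identity}

The drift of a function $f$ is $\Delta f(x) = \EE( f(X(1)) - f(x) \mid X(0) = x)$. It is always finite, since each state has finitely many successors. Define
\[
w_i(x) = \alpha^{-x_i} \qquad \text{and} \qquad \delta = 1 - p_0/\alpha .
\]
The probability that some source other than $i$ transmits is $o - r_i$. So source $i$ transmits with probability $q_i$, collides with probability $q_i(o-r_i)$ and succeeds with probability $r_i$. A collision turns its weight into $w_i/\alpha$ and a success turns it into $1$. Since $q_i w_i = p_0$, we get
\begin{equation}\label{eq:drift}
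\Delta w_i = q_i (o - r_i) \frac{w_i}{\alpha} + r_i - q_i w_i = \frac{p_0}{\alpha}(o - \alpha) + \delta r_i .
\end{equation}
The first term of the last expression does not depend on $i$.

\section{Long-Term Behavior}\label{sec:main}

\subsection{Stability Region}

We prove the following result, whose first assertion is the threshold of \cite{bb}.

\begin{thm}\label{thm:threshold}
Let $N \ge 2$ and $p_0,\alpha \in (0,1)$. The chain $X(t)$ is positive recurrent if and only if $\alpha > p_0$. In that case,
\begin{equation}\label{eq:psi}
\psi(N,\alpha) = \alpha - \Big( \frac{\alpha}{p_0} - 1 \Big) \pi(r_1) < \alpha .
\end{equation}
\end{thm}

The main theorem of \cite{cmb} follows at once.

\begin{thm}\label{thm:cmb}
Let $N > 2$ and $p_0,\alpha \in (0,1)$.
\begin{itemize}
\item[(i)] For $\alpha > \max_{n \in [N-1]} \psi(n,\alpha)$, the chain $X(t)$ is positive recurrent and has a unique stationary distribution.
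\item[(ii)] For $\alpha < \psi(N-1,\alpha)$, it is not positive recurrent, it has no stationary distribution, and its return time to $(0,\dots,0)$ has infinite mean.
\item[(iii)] For $\alpha > 1 - (1-p_0)^{N-1}$, it is positive recurrent.
\end{itemize}
\end{thm}

\noindent{\bf Proof:} Since $\psi(1,\alpha) = p_0$ and $1-(1-p_0)^{N-1} \ge p_0$, the hypotheses of (i) and (iii) each give $\alpha > p_0$, and Theorem~\ref{thm:threshold} applies. For (ii), suppose that $X(t)$ is positive recurrent. Then $\alpha > p_0$, and Theorem~\ref{thm:threshold} for $N-1 \ge 2$ sources gives $\psi(N-1,\alpha) < \alpha$, contrary to the hypothesis. \qed

\medskip

The hypothesis of (ii) calls for a comment. By Theorem~\ref{thm:threshold}, a system with $n \ge 2$ sources either has no stationary distribution or satisfies $\psi(n,\alpha) < \alpha$. The hypothesis can therefore hold only if $\psi$ is extended to unstable systems, for instance as a long-run fraction of busy slots. The proof above is valid for any such extension, and Theorem~\ref{thm:threshold} gives the whole unstable region $\alpha \le p_0$ without reference to $\psi$.

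The next three subsections prove Theorem~\ref{thm:threshold}.

\subsection{Proof: Positive Recurrence}

Assume $\alpha > p_0$, so that $\delta > 0$. We use Foster's criterion in its textbook form.

\begin{lem}[\cite{foster}, {\cite[Chapter 5]{bremaud}}]\label{le:foster}
An irreducible Markov chain on a countable set is positive recurrent if there is a function $V \ge 0$ such that $\Delta V$ is finite everywhere and $\Delta V \le -1$ outside a finite set.
\end{lem}

\underline{Step 1: Lyapunov function.} For nonempty $A \subset [N]$, let $w_A = \frac{1}{|A|} \sum_{i \in A} w_i$ be the average weight in $A$, and set $w_\emptyset = 0$. Define
\begin{equation}\label{eq:V}
V(x) = \sum_{k \ge 0} \big( w_{[N]}(x) - w_{A_k(x)}(x) \big), \qquad A_k(x) = \{ i : x_i \le k \}.
\end{equation}
Every term is nonnegative, because $A_k(x)$ is empty or consists of the lightest sources. The terms with $k \ge \max_i x_i$ vanish. Hence $0 \le V < \infty$.

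Fix a state $x$, and let $m = \min_i x_i$ and $M = \max_i x_i$. Let $X'$ be the state after one slot, and write $A_k = A_k(x)$ and $A_k' = A_k(X')$. Adding and subtracting $w_{A_k}(X')$ in the $k$-th term of $V(X')$ gives
\begin{equation}\label{eq:split}
\Delta V(x) = \sum_{k=0}^{M-1} \Delta \big( w_{[N]} - w_{A_k} \big)(x) + \sum_{k \ge 0} \EE \big( w_{A_k}(X') - w_{A_k'}(X') \big),
\end{equation}
where the sets $A_k$ are held fixed in the first sum.

\medskip

\underline{Step 2: Drift with fixed sets.} If $k < m$, then $A_k$ is empty. From \eqref{eq:drift} and $r_i \le o \le N p_0 \alpha^m$, the $k$-th term of the first sum satisfies
\begin{equation}\label{eq:low}
\Delta w_{[N]} \le o - p_0 \le N p_0 \alpha^m - p_0 .
\end{equation}
If $m \le k < M$, then $A_k$ is nonempty and the common term in \eqref{eq:drift} cancels:
\[
\Delta \big( w_{[N]} - w_{A_k} \big) = - \frac{\delta}{N |A_k|} \sum_{i \in A_k} \sum_{j \in [N]} (r_i - r_j).
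\]
The pairs with $j \in A_k$ sum to zero. By \eqref{eq:order}, every other pair has $r_i - r_j \ge 0$, and a pair with $x_i = m$ and $x_j = M$ has $r_i - r_j \ge p_0 (1-\alpha) \alpha^m (1-p_0)^{N-2}$. Thus
\begin{equation}\label{eq:mid}
\Delta \big( w_{[N]} - w_{A_k} \big) \le - \kappa \alpha^m, \qquad \kappa = \frac{\delta p_0 (1-\alpha)(1-p_0)^{N-2}}{N^2} > 0 .
\end{equation}

\underline{Step 3: Change of sets.} We have $A_k' = A_k$ unless some source with $x_i \ge k$ transmits. Moreover $w_{A_k'}(X') \ge 0$, and $w_{A_k}(X') \le \alpha^{-k-1}$ because states increase by at most $1$ per slot. By the union bound, the second sum in \eqref{eq:split} is at most
\begin{equation}\label{eq:change}
\sum_{k \ge 0} \alpha^{-k-1} \sum_{i : x_i \ge k} p_0 \alpha^{x_i} = \frac{p_0}{\alpha} \sum_{i \in [N]} \sum_{k=0}^{x_i} \alpha^{x_i - k} \le \frac{N}{1-\alpha} .
\end{equation}

\underline{Step 4: Drift bound.} Insert \eqref{eq:low}, \eqref{eq:mid} and \eqref{eq:change} into \eqref{eq:split}. Since $m \alpha^m \le \sum_{k \ge 0} \alpha^k = 1/(1-\alpha)$, we obtain
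\[
\Delta V(x) \le \frac{2N}{1-\alpha} - p_0 m - \kappa \alpha^m (M-m).
\]
The right-hand side can exceed $-1$ for only finitely many values of $m$ and, for each of them, only finitely many values of $M$. So $\Delta V \le -1$ outside a finite set, and $X(t)$ is positive recurrent by Lemma~\ref{le:foster}.

\subsection{Proof: Null Recurrence or Transience}

The rest of the proof uses the following standard fact.

\begin{lem}\label{le:zero}
Suppose that $X(t)$ has a stationary distribution $\pi$. If $f \ge 0$ and $\EE( |f(X(1)) - f(x)| \mid X(0) = x)$ is bounded in $x$, then $\pi(\Delta f) = 0$.
\end{lem}

\noindent{\bf Proof:} Let $X(0) \sim \pi$ and $f_K = \min(f,K)$. The variable $f_K(X(1)) - f_K(X(0))$ has mean zero by stationarity. Its absolute value is at most $|f(X(1)) - f(X(0))|$, which is integrable. Let $K \to \infty$ and use dominated convergence. \qed

\medskip

The weight $w_i$ changes with probability at most $q_i$, and by at most $w_i/\alpha$, so its expected absolute increment is at most $p_0/\alpha$. Lemma~\ref{le:zero} therefore applies to $w_1$ and to $f = |w_1 - w_2|$.

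Assume now $\alpha \le p_0$, so that $\delta \le 0$. Take any state $x$, with $x_1 \ge x_2$ by symmetry. We have $f \ge w_1 - w_2$ everywhere, with equality at $x$, so \eqref{eq:drift} and \eqref{eq:order} give
\[
\Delta f(x) \ge \Delta w_1(x) - \Delta w_2(x) = \delta (r_1 - r_2) \ge 0 .
\]
Furthermore $\Delta f(1,\dots,1) > 0$, since $f$ vanishes at this state and becomes positive if source $1$ succeeds. A stationary distribution, being positive everywhere, would satisfy $\pi(\Delta f) > 0$. This contradicts Lemma~\ref{le:zero}, so $X(t)$ is not positive recurrent.

\subsection{Proof: Stationary Occupancy}

Finally, let $\alpha > p_0$. Lemma~\ref{le:zero} and \eqref{eq:drift} give
\[
0 = \pi(\Delta w_1) = \frac{p_0}{\alpha} \big( \psi(N,\alpha) - \alpha \big) + \delta \, \pi(r_1).
\]
This is the equality in \eqref{eq:psi}. The strict inequality holds because $\alpha > p_0$ and $r_1 > 0$ in every state. Theorem~\ref{thm:threshold} is proved. \qed

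\section{Conclusion}\label{sec:conclu}

For saturated sources with unbounded backoff, the stability conditions of \cite{cmb} and the threshold of \cite{bb} both follow from the identity \eqref{eq:drift}. The identity also explains why the threshold is the same for all $N \ge 2$: only the sign of $1 - p_0/\alpha$ matters. In particular, the system with $N = 1024$, $p_0 = 2/17$ and $\alpha = 1/2$, whose stability is conjectured in \cite[Section 7.2]{cmb}, lies in the stable region. Since $\pi(r_1) \le 1/N$ by symmetry, \eqref{eq:psi} further shows that, for fixed $\alpha > p_0$, the stationary occupancy tends to $\alpha$ as $N$ grows.

\end{document}
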